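# Conditional Independence Testing under Arbitrary Feedback: Finite-Sample Calibration and the Sharp Detection Boundary

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraint-based causal discovery from time series needs conditional independence tests that remain valid on dependent samples. A recent theorem shows that, after conditioning on the parents of the response, Pearson's statistic keeps its chi-square limit if the process is stationary and rapidly mixing. We remove both assumptions and determine what their removal costs. We construct a statistic for which chi-square critical values are valid at every sample size, for any number of strata and under arbitrary feedback. It is asymptotically equivalent to Pearson's statistic when the cell frequencies stabilize. With $K$ strata and a candidate cause taking $r$ values, the test detects any dependence whose accumulated signal exceeds $(2+o(1))K(r-1)\log\log(n/K)$. For fixed $K$, no uniformly valid test improves the constant, even among stationary, geometrically mixing processes. For fixed alphabets and arbitrary $K$, the order $K\log\log(n/K)$ is also optimal, in contrast to the order $\sqrt K$ familiar from independent samples.

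## 1 Introduction

Algorithms such as PCMCI (Runge et al., 2019) learn a causal graph from a time series by testing conditional independence (CI) for each candidate edge. The observations in these tests are dependent. The system may also drift, and past responses may influence which parent values occur next.

Anonymous (2026, Theorem 3.1) shows that it suffices to condition on the other parents of the response. For a fixed stationary, geometrically mixing process with positive row and column probabilities, Pearson's statistic has its usual null limit and diverges under the alternative. That work notes that it gives no finite-sample power guarantee, no minimax lower bound, and no calibration for an estimated conditioning set.

In practice the mixing time is unknown and the number of strata is exponential in the number of parents. We therefore ask what can be guaranteed from the structural equation of the response alone. Our contributions are these:

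- We give a test with finite-sample level under that equation alone. Under the hypotheses of the earlier theorem it is asymptotically the chi-square test.
- We prove a finite-sample power bound, and we show that its leading constant cannot be improved by any test.
- We show that the smallest uniformly valid critical value for Pearson's statistic is $(2+o(1))K(r-1)\log\log n$.
- We deduce a run length that guarantees a prescribed power, and error control for conditioning sets selected from the same data.

## 2 Related Work

Chi-square limits for ergodic Markov chains go back to Anderson & Goodman (1957) and Billingsley (1961). Kontoyiannis & Skoularidou (2016) obtain one for testing causality through directed information. Shi & Shah (2026) allow continuous variables and time-varying conditional laws, with asymptotic guarantees under weak dependence and variance stabilization. For independent samples, minimax rates for CI testing are studied by Canonne et al. (2018) and Neykov et al. (2021).

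Feedback makes our problem one of inference under an unknown adaptive sampling rule. The closest upper bound we know is that of Kaufmann & Koolen (2021). For binary responses, their exponential-family inequality gives the likelihood-ratio statistic a critical value with leading term $6Kr\log\log n$. We obtain the optimal $2K(r-1)\log\log n$, for any finite response alphabet. Turner & Grünwald (2023) give sequential tests for stratified tables arriving in independent blocks.

Iterated-logarithm lower bounds are known for stopping times (Farrell, 1964), estimation (Kirichenko & Grünwald, 2021) and the regret of e-processes (Corenflos, 2026). Our lower bounds borrow two ideas: comparing an alternative with a randomly stopped null (Koolen & Grünwald, 2022; Corenflos, 2026), and averaging likelihood ratios over scales (Spokoiny, 1996). Our bound for many strata is related in spirit to the failure of identification under feedback in panel data (Bonhomme et al., 2023). We are not aware of an earlier determination of the detection boundary for this CI problem.

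## 3 Conditional Independence Testing under Arbitrary Feedback

Let $Y_t\in[c]$ be the response and $X_{t-\delta}\in[r]$ the candidate cause, with $r,c\ge2$. Let $U_t\in[K]$ encode the other parents of $Y_t$. Our only standing assumption is

$$Y_t=g(U_t,X_{t-\delta},\eta_t),\qquad \eta_t\perp\!\!\!\perp\mathcal F_{t-1}.\tag{1}$$

Here the $\eta_t$ are identically distributed, $(U_t,X_{t-\delta})$ is $\mathcal F_{t-1}$-measurable, and $Y_t$ is $\mathcal F_t$-measurable. A *process* is anything satisfying (1).

We call $u$ a stratum, $a$ a row and $(u,a)$ a cell. Let $p_{ua}$ be the law of $g(u,a,\eta_1)$. The null hypothesis is that $p_{ua}=q_u$ for all $u,a$, for some unknown laws $q_u$.

Let $N_{ua}=N_{ua}(n)$ and $N_u$ count the visits to a cell and to a stratum up to time $n$. Let $\hat p_{ua}$ and $\hat q_u$ be the corresponding empirical response laws. With $0/0=0$, the Pearson and likelihood-ratio statistics are

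$$\chi_n^2=\sum_{u,a,b}N_{ua}\frac{(\hat p_{uab}-\hat q_{ub})^2}{\hat q_{ub}},\qquad G_n=2\sum_{u,a}N_{ua}\mathrm{KL}(\hat p_{ua}\|\hat q_u).$$

Put $k=K(r-1)(c-1)$, and let $\bar F_k$ be the survival function of the chi-square law with $k$ degrees of freedom. Two examples show why no choice of critical value for $\chi^2_n$ is satisfactory.

**Example 1 (false positives).** Take one stratum and two rows, and let all responses be fair signs. Observe row 1 until its standardized sum exceeds $\sqrt{1.9\log\log n}$ in absolute value, and observe row 2 afterwards. With probability tending to one the switch occurs before time $\sqrt n$ (Darling & Erdős, 1956). So $\chi_n^2$ diverges although the null holds.

**Example 2 (false negatives).** Draw the rows independently, and let their response laws differ by order $n^{-1/2}$. The usual chi-square test has nontrivial power. A critical value large enough to survive Example 1 has power tending to zero.

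We therefore combine two tests.

**The quota test.** Use the first $n_0=\lfloor\sqrt n\rfloor$ steps to set quotas

$$m_{ua}=\left\lfloor\Big(1-\frac1{\log(n+e)}\Big)(n-n_0)\frac{N_{ua}(n_0)}{n_0}\right\rfloor .$$

If some cell has fewer than $m_{ua}$ visits after time $n_0$, put $P_n^{\rm quo}=1$. Otherwise keep the first $m_{ua}$ such responses in each cell. Let $P_n^{\rm quo}$ be the p-value of Pearson's statistic on these responses under permutations within strata.

**The penalized test.** Let $r_u$ be the number of rows visited in stratum $u$, and put

$$\ell(x)=\log\log(x+e),\qquad \mathcal L_n=\sum_u(r_u-1)_+\,\ell(N_u).$$

By concavity, $\mathcal L_n\le K(r-1)\ell(n/K)$. For $s\ge2$ define

$$E_n(s)=\exp\left\{\frac{G_n}{2(1+1/s)^4}-(1+1/s)^3\mathcal L_n-Kr(c+7)\log(s+1)\right\}.\tag{2}$$

**The combined statistic.** With $s_n=2+\ell(n/K)$, put

$$P_n=\min\left\{1,\ \frac{s_n}{s_n-1}P_n^{\rm quo},\ \frac{s_n}{E_n(s_n)}\right\},\qquad T_n=\bar F_k^{-1}(P_n).\tag{3}$$

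The level-$\alpha$ test rejects when $P_n\le\alpha$, that is, when $T_n$ reaches the usual chi-square critical value.

We measure the signal accumulated along the observed trajectory by

$$\lambda_n=\sum_u\min_q\sum_aN_{ua}\,d(p_{ua},q),\qquad d(p,q)=\sum_b\frac{(p_b-q_b)^2}{(p_b+2q_b)/3},$$

where $q$ ranges over laws on $[c]$. For weak effects, $\lambda_n$ is asymptotic to the usual noncentrality parameter (Lemma G.2). Finally, put

$$R_n=Kr(c\log s_n+\log r).$$

For fixed $r,c$ and $n/K\to\infty$, this is $O(K\log\log\log(n/K))$.

**Theorem 3.1 (Calibration and power without stationarity or mixing).** *Assume only (1).*

1. ***Null calibration.*** *Under the null, $\mathbb P(T_n\ge x)\le\bar F_k(x)$ for all $n,K,r,c$ and $x$.*

2. ***Agreement with Pearson's test.*** *Fix a null process with all $q_{ub}>0$. Suppose that $N_{ua}(n)/n=\pi_{ua}+o_p(1/\log n)$ for almost surely positive, possibly random, $\pi_{ua}$. Then $T_n-\chi_n^2\xrightarrow{p}0$, and both statistics converge to the chi-square law with $k$ degrees of freedom.*

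3. ***Power.*** *For each $\epsilon\in(0,1)$ there is a constant $C_\epsilon$, depending on nothing else, such that for every process, every $n$ and all $\alpha,\beta\in(0,1)$,*
$$\mathbb P\left(P_n>\alpha\ \text{ and }\ \lambda_n\ge(2+\epsilon)\mathcal L_n+C_\epsilon\Big(R_n+\log\frac1{\alpha\beta}\Big)\right)\le\beta .$$

Under the hypotheses of Anonymous (2026), the frequencies converge at rate $n^{-1/2}$ and $\lambda_n$ grows linearly under the alternative. Parts 2 and 3 then give that paper's two conclusions for $T_n$. The proofs are unchanged if all steps outside one stratum are ignored, so they also cover the single-stratum form. The equivalence in part 2 persists under contiguous alternatives, so no local power is lost.

**Theorem 3.2 (No test does better).** *Fix $r,c$ and $\epsilon\in(0,1)$, and take $\delta=1$.*

1. ***Fixed number of strata.*** *Fix $K$ and positive laws $q_u$. For each large $n$ there are a null process $\mathbb P_0$ with response laws $q_u$ and finitely many processes $\mathbb P_J$ with the following properties. All are stationary and geometrically $\beta$-mixing, with positive cell probabilities. On the first $n$ observations, the total variation distance between $\mathbb P_0$ and the average of the $\mathbb P_J$ tends to zero. Moreover,*
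$$\min_J\mathbb P_J\big(\lambda_n\ge(2-\epsilon)K(r-1)\log\log n\big)\to1 .$$

2. ***Any number of strata.*** *There is $M_\epsilon$ such that, whenever $K\ge2$ and $n\ge M_\epsilon K$, two finite mixtures of processes give the first $n$ observations exactly the same law. The first consists of null processes. Under the second, with probability at least $1-e^{-K/25}$,*
$$\lambda_n\ge(2-\epsilon)\mathcal L_n\qquad\text{and}\qquad\mathcal L_n\ge K\ell(n/K)/9 .$$

Any level-$\alpha$ test thus has average power at most $\alpha+o(1)$ in part 1, and at most $\alpha$ in part 2. In both cases $R_n=o(\mathcal L_n)$ as $n/K\to\infty$. So the constant 2 in Theorem 3.1 is optimal whether $K$ is fixed or grows.

For comparison, with a balanced design fixed in advance, the null fluctuations of $\chi_n^2$ have order $\sqrt K$, and signals of that order are detectable. Feedback removes this gain from pooling strata.

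**Corollary 3.3 (Worst-case critical value).** *Fix $K,r,c$, positive laws $q_u$ and $\alpha\in(0,1)$. The smallest critical value that gives $\chi_n^2$ level $\alpha$ for all null processes with these response laws is*

$$(2+o(1))\,K(r-1)\log\log n .$$

*The same holds for $G_n$, and it still holds if only stationary, geometrically mixing processes are allowed.*

The earlier chi-square limit holds for each fixed process. Corollary 3.3 shows that it is not uniform over that class.

### 3.1 Proof Sketch

The successive responses in each cell form an independent sequence, and feedback only decides how much of each sequence is revealed. Quotas fix these lengths in advance, which makes the first test exact.

For the second test we bound $G_n$ over all possible lengths at once. Bounding each row separately would cost $2\log\log n$ per row, and we save one row per stratum. If the two largest row counts are comparable, their scales can be specified together. Otherwise the largest row determines the pooled law and contributes little.

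The power bound must not lose another iterated logarithm. We show that only finitely many scales matter, namely the distances between the true response laws.

For the lower bound, a null process stops sampling a row at a time that makes its responses look like a sample from a nearby law. The imitation occasionally fails. For many strata we include the failures of both experiments in both mixtures, which makes the two laws identical.

### 3.2 Combined Sample Complexity

When the process does mix, the signal can be bounded in advance.

**Corollary 3.4.** *Suppose the process is stationary, with $\beta$-mixing coefficient at lag $j$ at most $C_0e^{-j/\tau}$, where $C_0\ge1$. Let $\pi_{ua}$ be the cell probabilities, and suppose $\Lambda=\sum_u\min_q\sum_a\pi_{ua}d(p_{ua},q)>0$. Put*

$$\pi_*=\max\Big\{\min_{u,a}\pi_{ua},\ \frac{\Lambda}{18Kr}\Big\},\qquad m=\lceil\tau\log(4C_0n/\beta)\rceil .$$

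*For an absolute constant $C$, the level-$\alpha$ test has power at least $1-\beta$ whenever*

$$n\ \ge\ \underbrace{C\,\frac{Kr\,\ell(n/K)+R_n+\log\frac1{\alpha\beta}}{\Lambda}}_{\text{signal}}\ +\ \underbrace{\frac{32\,m\log(4Kr/\beta)}{\pi_*}}_{\text{exploration}} .$$

**Interpretation.** The additive form matches the count bound of Anonymous (2026, Theorem F.10), but the conclusion is now about power. The test does not need to know $\tau$, and arbitrarily rare cells are allowed.

## 4 Application to Time-Series Causal Discovery

Let $Y_t$ be generated from its lagged parents and a fresh innovation, as in (1). A first stage uses the data in any way to choose a set $\hat S$ from a fixed family $\mathcal C$ of sets of lagged variables. Put $M=\sum_{S\in\mathcal C}|S|$. As in the PC-OP algorithm of Anonymous (2026), the second stage tests each $X\in\hat S$ given $\hat S\setminus\{X\}$. We keep $X$ when $P_n\le\alpha/M$.

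**Corollary 4.1.** *With probability at least $1-\alpha-\beta$, the following implication holds. If $\hat S$ contains all parents of $Y_t$, then no non-parent is kept, and every parent is kept whose test has*

$$\lambda_n\ge(2+\epsilon)\mathcal L_n+C_\epsilon\Big(R_n+\log\frac{M^2}{\alpha\beta}\Big).$$

*Proof.* Fix $S\in\mathcal C$ containing the parents, and fix $X\in S$. Then (1) holds with $U_t$ encoding $S\setminus\{X\}$, and the null holds if $X$ is not a parent. Apply parts 1 and 3 of Theorem 3.1 with $\alpha/M$ and $\beta/M$, and take a union bound over $(S,X)$. □

For sets of at most $j$ out of $V$ lagged variables, selection adds only $O(j\log V)$ to the required signal.

## 5 Conclusions

The structural equation of the response is enough for finite-sample CI testing. Under arbitrary feedback and with fixed alphabets, the detection boundary is $2\mathcal L_n$ to first order, while stable processes retain the classical chi-square behavior.

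Our results are theoretical, and we report no experiments. The lower-order constants in (2) are not optimized and outweigh $\log\log n$ at practical sample sizes. We do not claim that $R_n$ depends optimally on $r$ and $c$. For growing $K$, our lower bound is sharp in terms of $\mathcal L_n$ but matches $K(r-1)\ell(n/K)$ only up to a factor depending on $r$. Corollary 4.1 requires the first stage to retain the true parents.

## A Proofs

Appendix B reduces the model to independent sequences. Appendices C and D prove Theorem 3.1. Appendix E proves Theorem 3.2 and Corollary 3.3, and Appendix F proves Corollary 3.4. Elementary facts about divergences are collected in Appendix G.

Statements that hold simultaneously for all $n$ are proved up to an arbitrary finite horizon, which then tends to infinity.

## B Setup and Independent Stacks

The following representation is standard for Markov chains (Billingsley, 1961) and for bandits.

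**Lemma B.1 (Stacks).** *Fix $0\le t_0\le n$. On an enlarged probability space there are variables $\xi_{ua,i}\sim p_{ua}$, $i\ge1$, independent of each other and of $\mathcal F_{t_0}$, such that the $i$th visit to $(u,a)$ during $(t_0,n]$ has response $\xi_{ua,i}$.*

*Proof.* After time $n$, visit the cells cyclically forever, using fresh innovations. Define $\xi_{ua,i}$ as the response at the $i$th visit after $t_0$.

Choose finitely many triples $(u,a,i)$, and for each a value $b$ with $p_{uab}>0$. Start a product at 1 and multiply it by $\mathbf 1\{Y_t=b\}/p_{uab}$ when the corresponding visit occurs. Which factor is due at time $t$ is determined by $\mathcal F_{t-1}$, so the product is a martingale. All factors have entered by a deterministic time. The final product therefore has conditional mean 1 given $\mathcal F_{t_0}$, which is the required factorization. □

We call $(\xi_{ua,i})_{i\ge1}$ the *stack* of the cell, and take $t_0=0$ unless stated otherwise. Let $\hat p_{ua}(i)$ be the empirical law of its first $i$ entries, and put

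$$I_{ua}(i)=i\,\mathrm{KL}(\hat p_{ua}(i)\|p_{ua}).$$

**Lemma B.2 (Maximal inequality).** *For an integer $m\ge1$ and $\theta\in(0,1)$,*

$$\mathbb P\Big(m\sup_{i\ge m}\mathrm{KL}(\hat p_{ua}(i)\|p_{ua})\ge x\Big)\le(1-\theta)^{-(c-1)}e^{-\theta x}.$$

*Proof.* Agrawal (2020) proves that $\mathbb Ee^{\theta I_{ua}(m)}\le(1-\theta)^{-(c-1)}$ for every $m$ and every law on $c$ points. The empirical laws form a reverse martingale, and $\exp\{\theta m\,\mathrm{KL}(\cdot\|p_{ua})\}$ is convex. Doob's inequality finishes the proof, as in Manole & Ramdas (2023). □

## C Null Calibration

**Theorem C.1.** *Under the null, $\mathbb E\sup_nE_n(s)\le1$ for every $s\ge2$.*

Steps 1 to 3 prove this theorem. Steps 4 and 5 then prove parts 1 and 2 of Theorem 3.1.

Write $\gamma=1/s$ and $\sigma=\log(s+1)$. In Steps 1 to 3 we fix a stratum and drop $u$ from the notation. Its total count is $N$, and its contribution $G$ to $G_n$ satisfies

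$$G/2=\min_\rho\sum_aN_a\mathrm{KL}(\hat p_a\|\rho).\tag{4}$$

For a visited row, abbreviate $I_a=I_a(N_a)$.

### C.1 Step 1: a dominant row contributes little

**Lemma C.2.** *If a row $*$ has $N_*\ge s^{s+3}\sum_{a\ne*}N_a$, then*

$$G/2\le(1+\gamma)\sum_{a\ne*}I_a+2\gamma I_* .$$

*Proof.* Work on the support of $q$, and use $\rho=\gamma q+(1-\gamma)\hat p_*$ in (4). By convexity, $N_*\mathrm{KL}(\hat p_*\|\rho)\le\gamma I_*$. For the other rows, the variational formula for relative entropy gives

$$\mathrm{KL}(\hat p_a\|\rho)=\mathrm{KL}(\hat p_a\|q)+\mathbb E_{\hat p_a}\log\frac q\rho\le(1+\gamma)\mathrm{KL}(\hat p_a\|q)+\gamma\log\mathbb E_q(q/\rho)^s .$$

We have $(q/\rho)^s=f(\hat p_*/q)$ with $f(x)=(\gamma+(1-\gamma)x)^{-s}$. Moreover,

$$xf''(x)\le s(s+1)(1-\gamma)\gamma^{-s-1}\le s^{s+3}.$$

Hence $s^{s+3}x\log x-f(x)$ is convex. Since $\mathbb E_q(\hat p_*/q)=1$, Jensen's inequality yields

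$$\mathbb E_q(q/\rho)^s\le1+s^{s+3}\mathrm{KL}(\hat p_*\|q).$$

Multiply the bound for row $a$ by $N_a$ and sum over $a\ne*$. By hypothesis, the logarithmic terms total at most $\gamma I_*$. □

### C.2 Step 2: one variable for each scale

For $j\ge0$ let $B_j$ be the set of integers in $[(1+\gamma)^j,(1+\gamma)^{j+1})$. Define

$$Z_{a,j}=\exp\Big\{(1+\gamma)^{-3}\max_{i\in B_j}I_a(i)-c\sigma\Big\},$$

with $Z_{a,j}=1$ if $B_j$ is empty.

We claim that $\mathbb EZ_{a,j}\le1$. Apply Lemma B.2 with $m=\min B_j$ and $\theta=1/(1+\gamma)$, for which $1-\theta=e^{-\sigma}$. Every $i\in B_j$ is at most $(1+\gamma)m$. So $V=\theta^2\max_{B_j}I_a(i)-(c-1)\sigma$ satisfies $\mathbb P(V\ge x)\le e^{-x}$. It follows that $\mathbb Ee^{\theta V}\le e^\sigma$, which gives the claim.

Use the weights $w_j=\gamma(j+2)^{-1-\gamma}$, whose sum is at most 1. Then $\bar Z_a=\sum_jw_jZ_{a,j}$ has mean at most 1.

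For a visited row let $j_a$ be the index with $N_a\in B_{j_a}$. Since $\log(1+\gamma)\ge1/(s+1)$, we have $j_a+2\le(s+3)\log(N+e)$. Therefore

$$\log(1/w_{j_a})\le\Gamma:=(1+\gamma)\ell(N)+4\sigma,\qquad(1+\gamma)^{-3}I_a\le\log Z_{a,j_a}+c\sigma.\tag{5}$$

### C.3 Step 3: averaging over scales

Put $H=\lfloor r(s+1)^3\rfloor$. For $A\subseteq[r]$ with $|A|\ge2$ and $*\in A$, write $A'=A\setminus\{*\}$ and define

$$W^1_{A,*}=\sum_{(i_a)_{a\in A'}}\Big(\prod_{a\in A'}w_{i_a}Z_{a,i_a}\Big)\frac1H\sum_{l=0}^{H-1}Z_{*,\,l+\max_{A'}i_a},\qquad W^2_{A,*}=\bar Z_*^{2\gamma}\prod_{a\in A'}\bar Z_a .$$

Both have mean at most 1, by independence of the stacks and because $2\gamma\le1$. There are $r2^{r-1}-r$ pairs $(A,*)$, so

$$W=\frac1{r2^r}\Big(1+\sum_{A,*}(W^1_{A,*}+W^2_{A,*})\Big)$$

also has mean at most 1. It depends only on the stacks of this stratum. We show that, for every vector of row counts,

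$$\frac G{2(1+\gamma)^4}\le\log W+(1+\gamma)^3(r_u-1)_+\ell(N)+r(c+7)\sigma.\tag{6}$$

We will use $\log(r2^rH)\le2\log r+r\log2+3\sigma\le3r\sigma$.

If $r_u\le1$, then $G=0$ and (6) follows from $W\ge1/(r2^r)$. Otherwise let $A$ be the set of visited rows and let $*$ be a row of largest count.

*Comparable counts.* Suppose $N_*\le rs^{s+3}\max_{A'}N_a$. Using $\log s\le s-1$,

$$1\le j_*-\max_{A'}j_a+1\le2+(s+1)\log(rs^{s+3})\le r(s+1)^3 .$$

So the actual scales $(j_a)_{a\in A}$ index a term of $W^1_{A,*}$. Taking $\rho=q$ in (4) and applying (5),

$$\frac G{2(1+\gamma)^3}\le\log W^1_{A,*}+\log H+(r_u-1)\Gamma+rc\sigma .$$

*A dominant count.* Otherwise Lemma C.2 applies. With (5) and $Z_{a,j}\le\bar Z_a/w_j$, it gives

$$\frac G{2(1+\gamma)^4}\le\log W^2_{A,*}+(r_u-1+2\gamma)\Gamma+rc\sigma .$$

In both cases (6) follows, because

$$(r_u-1+2\gamma)\Gamma\le(1+\gamma)^3(r_u-1)\ell(N)+4r\sigma .$$

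Summing (6) over strata gives $E_n(s)\le\prod_uW_u$ for all $n$. The $W_u$ are independent, which proves Theorem C.1. □

### C.4 Step 4: finite-sample calibration

Extracting a predetermined number of responses per state is a device from Markov chain testing (Daskalakis et al., 2018). Apply Lemma B.1 with $t_0=n_0$, and form *quota tables* from the first $m_{ua}$ entries of each stack, whether or not they are observed.

Given $\mathcal F_{n_0}$, the quotas are fixed, the entries are independent, and those in stratum $u$ all have law $q_u$. Their permutation p-value $P^\circ$ thus satisfies $\mathbb P(P^\circ\le x)\le x$. Since $P_n^{\rm quo}$ equals either $P^\circ$ or 1, it satisfies the same bound.

By Theorem C.1 and Markov's inequality, for $\alpha\in(0,1)$,

$$\mathbb P(P_n\le\alpha)\le\alpha(1-1/s_n)+\alpha/s_n=\alpha .$$

This is part 1 of Theorem 3.1. □

### C.5 Step 5: agreement with Pearson's statistic

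We use the random-index argument of Anscombe (1952). Let $N'_{ua}=N_{ua}(n)-N_{ua}(n_0)$. The frequency assumption at times $n_0$ and $n$ gives

$$\frac{m_{ua}}n\xrightarrow p\pi_{ua},\qquad N'_{ua}-m_{ua}=\frac n{\log n}(\pi_{ua}+o_p(1)).$$

So with probability tending to one, every quota is met and is exceeded by at most $2n/\log n$.

Consider the sum of centered response indicators in one cell. By Kolmogorov's maximal inequality, applied given $\mathcal F_{n_0}$, the observations beyond the quota contribute $O_p(\sqrt{n/\log n})$. The first $n_0$ steps contribute a martingale of size $O_p(n^{1/4})$.

Hence the residuals $z_{uab}=\sqrt{N_{ua}}(\hat p_{uab}-q_{ub})$ differ by $o_p(1)$ from their counterparts in the quota tables, which are $O_p(1)$. The row and column proportions of the two sets of tables have the same positive limits. The identity

$$\chi_n^2=\sum_{u,b}\frac1{\hat q_{ub}}\Big[\sum_az_{uab}^2-\Big(\sum_a\sqrt{N_{ua}/N_u}\,z_{uab}\Big)^2\Big]$$

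shows that $\chi^2_n$ differs by $o_p(1)$ from the Pearson statistic $\chi^2_\circ$ of the quota tables.

We use a classical consequence of the combinatorial central limit theorem (Hoeffding, 1951). If the total of an $r\times c$ table diverges and its marginal proportions stay bounded away from zero, the permutation law of Pearson's statistic tends to chi-square with $(r-1)(c-1)$ degrees of freedom.

Apply this to the independent strata, given $\mathcal F_{n_0}$ and the column totals. The conditional survival function of $\chi_\circ^2$ converges to $\bar F_k$ uniformly, in probability. Thus $\chi_n^2$ has the stated limit, and $P_n^{\rm quo}=\bar F_k(\chi_n^2)+o_p(1)$.

Finally, $s_n\to\infty$ and $\mathbb P(E_n(s_n)>s_n)\le1/s_n$. So $P_n=\bar F_k(\chi_n^2)+o_p(1)$. The variable $\bar F_k(\chi^2_n)$ is asymptotically uniform, and $\bar F_k^{-1}$ is uniformly continuous on compact subsets of $(0,1)$. Part 2 of Theorem 3.1 follows. □

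## D Edge-Present Case: Finite-Sample Power

**Theorem D.1.** *Let $\epsilon,\beta\in(0,1)$. For every process, with probability at least $1-\beta$, simultaneously for all $n$,*

$$\lambda_n\le(1+\epsilon)G_n+C_\epsilon\big(Kr(c+\log r)+\log(1/\beta)\big).$$

Write $h(p,q)=\|\sqrt p-\sqrt q\|_2$ and $D=\sqrt d$. By Lemma G.1, $h\le D\le3h$, and $D$ is 5-Lipschitz with respect to $h$ in each argument. Fix $\theta\in(0,1/10)$.

### D.1 Reduction to finitely many scales

**Lemma D.2.** *Let $p_1,\dots,p_r$ be laws on $[c]$, and let $\mathcal D$ be the set of nonzero distances $h(p_a,p_{a'})$. For every law $q$ there is a law $q'$ such that, for every $a$:*

(i) $D(p_a,q)\ge(1-5\theta)D(p_a,q')$;

(ii) *either $p_a=q'$, or $\theta\Delta\le h(p_a,q')\le2\Delta/\theta$ for some $\Delta\in\mathcal D$.*

*Proof.* Let $p_o$ be a law nearest to $q$ in the metric $h$. Put $\rho=h(p_o,q)$ and $\Delta_a=h(p_a,p_o)$.

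Suppose first that $\theta\rho<\Delta_{a'}<\rho/\theta$ for some $a'$. Take $q'=q$, so that (i) is trivial. The triangle inequality gives

$$\max(\rho,\Delta_a/2)\le h(p_a,q)\le\rho+\Delta_a .$$

So (ii) holds with $\Delta=\max(\Delta_a,\Delta_{a'})$.

Otherwise take $q'=p_o$. Then (ii) holds with $\Delta=\Delta_a$, and each row falls into one of two cases. If $\rho\le\theta\Delta_a$, then

$$D(p_a,q)\ge D(p_a,p_o)-5\rho\ge(1-5\theta)D(p_a,p_o).$$

If $\Delta_a\le\theta\rho$, then $D(p_a,p_o)\le3\Delta_a\le\rho\le D(p_a,q)$. □

### D.2 Fluctuations at these scales

Let $\mathcal D_u$ be the set of distances in stratum $u$. Define

$$\zeta_{ua}=\max_{\Delta\in\mathcal D_u}\ \sup_{i\ge\Delta^{-2}}\big(I_{ua}(i)-\theta^4i\Delta^2\big)_+ ,$$

with value 0 if $\mathcal D_u$ is empty. These variables are independent, since each depends on one stack.

Split the range of $i$ into the intervals $[2^j\Delta^{-2},2^{j+1}\Delta^{-2})$. Applying Lemma B.2 with parameter $1/2$ at the first integer of each interval gives

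$$\mathbb P(\zeta_{ua}>x)\le Ae^{-x/4},\qquad A=r^22^c\sum_{j\ge0}e^{-\theta^42^j/4}.$$

Hence $\mathbb Ee^{\zeta_{ua}/8}\le1+A$. With probability at least $1-\beta$,

$$\sum_{u,a}\zeta_{ua}\le C_\theta Kr(c+\log r)+8\log(1/\beta).\tag{7}$$

### D.3 Conclusion

*Proof of Theorem D.1.* Apply Lemma D.2 with $q=\hat q_u$ in each visited stratum, and put $y_{ua}=\sqrt{N_{ua}}\,D(p_{ua},q'_u)$. Then $\lambda_n\le\sum y_{ua}^2$. We claim that every visited cell satisfies

$$(1-10\theta)y_{ua}\le\sqrt{N_{ua}}\,D(\hat p_{ua},\hat q_u)+5\sqrt{\zeta_{ua}}+6/\theta.\tag{8}$$

This is trivial if $p_{ua}=q_u'$. Otherwise take $\Delta$ from (ii). If $N_{ua}\Delta^2<1$, then $y_{ua}\le6/\theta$ and (8) holds. If $N_{ua}\Delta^2\ge1$, then $h^2\le\mathrm{KL}$ gives

$$\sqrt{N_{ua}}\,h(\hat p_{ua},p_{ua})\le\theta^2\sqrt{N_{ua}}\,\Delta+\sqrt{\zeta_{ua}}\le\theta y_{ua}+\sqrt{\zeta_{ua}} .$$

Now (8) follows from (i) and the Lipschitz property.

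Minkowski's inequality and $d\le2\,\mathrm{KL}$ turn (8) into

$$(1-10\theta)\sqrt{\lambda_n}\le\sqrt{G_n}+5\Big(\sum_{u,a}\zeta_{ua}\Big)^{1/2}+\frac{6\sqrt{Kr}}\theta .$$

Insert (7), square using $(x+y)^2\le(1+\theta)x^2+(1+1/\theta)y^2$, and choose $\theta$ small in terms of $\epsilon$. □

*Proof of Theorem 3.1, part 3.* If $P_n>\alpha$, then $E_n(s_n)<s_n/\alpha$. Since $\mathcal L_n/s_n\le Kr$, definition (2) then gives

$$G_n\le2\mathcal L_n+C\big(Krc\log s_n+\log(1/\alpha)\big)\tag{9}$$

for an absolute constant $C$. Combine this with Theorem D.1, applied with $\epsilon/2$. □

## E Lower Bounds

### E.1 Imitating an effect by stopping

Fix $\kappa=2-\epsilon/2$, a positive law $q$, and a function $v$ with $\mathbb E_qv=0$ and $\mathbb E_qv^2=1$. For large $m$ put

$$B=\lceil\log m\rceil,\qquad L=\Big\lfloor\frac{\log m}{\log B}\Big\rfloor,\qquad t_j=B^j,\qquad\mu=\kappa\,\ell(m).$$

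For $1\le j\le L$ let $\theta_j=\sqrt{\mu/t_j}$ and $p^{(j)}=q\,(1+\theta_jv)$. We have $t_L\le m$ and $\max_j\theta_j\to0$, so the $p^{(j)}$ are positive laws for large $m$. For independent $\xi_i\sim q$, define the likelihood ratios

$$\Lambda_j=\prod_{i\le t_j}(1+\theta_jv(\xi_i)).$$

**Lemma E.1.** *As $m\to\infty$, $\ \varepsilon_m:=\mathbb E\big|L^{-1}\sum_{j=1}^L\Lambda_j-1\big|\to0$.*

*Proof.* Let $\Lambda_j'$ be the same product restricted to $t_{j-1}<i\le t_j$. These variables are independent with mean 1. By independence and the Cauchy–Schwarz inequality,

$$\mathbb E|\Lambda_j-\Lambda_j'|\le\big((1+\theta_j^2)^{t_{j-1}}-1\big)^{1/2}\le(e^{\mu/B}-1)^{1/2}\to0 .$$

Choose $\rho\in(0,1)$ with $(1+\rho)\kappa<2$. A Taylor expansion gives, uniformly in $j$,

$$\mathbb E(\Lambda_j')^{1+\rho}\le\exp\{(1+o(1))\rho(1+\rho)\mu/2\}.$$

The inequality of von Bahr & Esseen (1965) states that $\mathbb E|\sum V_j|^{1+\rho}\le2\sum\mathbb E|V_j|^{1+\rho}$ for independent centered $V_j$. Since $L=(\log m)^{1-o(1)}$, it yields

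$$\mathbb E\Big|\frac1L\sum_j(\Lambda'_j-1)\Big|^{1+\rho}\le(\log m)^{-\rho+\rho(1+\rho)\kappa/2+o(1)}\to0 .\qquad\square$$

Let $A_j=\min\{1,L^{-1}\sum_{i\le j}\Lambda_i\}$, with $A_0=0$, and let $\phi_j=A_j-A_{j-1}$. Then $\phi_j$ depends on the first $t_j$ responses, and $0\le\phi_j\le\Lambda_j/L$. Consider two rules for sampling one row.

- **Rule 0.** Responses have law $q$. Draw an independent uniform variable on $(0,1)$, and stop at the first $t_j$ at which $A_j$ reaches it. Call this a success. If there is no such $j$, stop at $t_L$ and declare failure.
- **Rule 1.** Draw $J$ uniformly from $[L]$ and take exactly $t_J$ responses with law $p^{(J)}$. Then declare success with probability $L\phi_J/\Lambda_J$.

Under either rule, the probability of succeeding with a given string $y$ of length $t_j$ is $q^{\otimes t_j}(y)\phi_j(y)$. Call this common sub-probability measure $Q$. Its mass is $\mathbb EA_L\ge1-\varepsilon_m$. The laws $Q_0,Q_1$ of the strings produced by the two rules therefore satisfy

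$$Q\le Q_0,\qquad Q\le Q_1,\qquad\|Q_0-Q_1\|_{\rm TV}\le\varepsilon_m.\tag{10}$$

We also need the signal created by Rule 1. Suppose that $l$ rows of a stratum are sampled by Rule 1, and that together they hold an $o(1)$ fraction of its observations. Suppose the other rows have law $q$. Write $p_{ua}=q(1+\vartheta_av)$. By Lemma G.2, the stratum contributes to $\lambda_n$ the amount

$$(1+o(1))\Big[\sum_aN_{ua}\vartheta_a^2-\frac{(\sum_aN_{ua}\vartheta_a)^2}{N_u}\Big]=(1+o(1))\,l\mu.\tag{11}$$

Indeed, the first sum is $l\mu$, and the second term is $o(l\mu)$ by Cauchy–Schwarz over those $l$ rows. The estimate is uniform in the values of $J$.

### E.2 Proof of Theorem 3.2, part 1

Take $m=\lfloor\sqrt n\rfloor$, so that $\ell(m)\sim\log\log n$. In stratum $u$ use the construction above with $q=q_u$. A *rest step* visits $(u,r)$ for a uniformly random $u$, with response law $q_u$.

Divide time into independent cycles whose lengths are $n$ or $n+1$ with equal probability. Each cycle first samples the cells $(u,a)$ with $a<r$, one after another, and then makes rest steps until it ends. Call its first $Krm$ steps the *active phase*. All later steps of the cycle are rest steps.

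Under $\mathbb P_0$, these cells are sampled by Rule 0. For $J\in[L]^{K(r-1)}$, the process $\mathbb P_J$ gives cell $(u,a)$ the law $p^{(J_{ua})}$ and samples it $t_{J_{ua}}$ times per cycle.

The record of the current cycle, together with the position in it, is a finite, irreducible, aperiodic Markov chain. Start it in equilibrium. The observed process is then stationary and geometrically $\beta$-mixing, with positive cell probabilities. It satisfies (1), with the cycle boundaries and auxiliary randomness included in $\mathcal F_0$.

Except with probability at most $(Krm+1)/n$, the window $[1,n]$ contains one whole active phase and meets no other. This event depends only on the cycle boundaries. After averaging over $J$, that phase consists of independent runs of Rule 1 followed by rest steps. Rest steps have the same law in every process. By (10), the total variation distance is at most

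$$(Krm+1)/n+Kr\max_u\varepsilon_m(q_u)\to0 .$$

With probability tending to one, uniformly in $J$, each cell $(u,r)$ is visited at least $n/(2K)$ times. Then (11) gives $\lambda_n=(\kappa+o(1))K(r-1)\log\log n$. □

### E.3 Proof of Theorem 3.2, part 2

Use only two response values, with $q$ uniform on them. Put $M=\lfloor n/(2K)\rfloor$ and $m=\lfloor\sqrt M\rfloor$.

For each of the first $K-1$ strata, independently and before time 1, choose Rule 0 or Rule 1 by a fair coin, and draw the index $J$ if Rule 1 is chosen. These choices index the components of both mixtures. The strata are visited in turn, and row 1 is sampled by the chosen rule.

- **First mixture.** Every row of the stratum has the same law as row 1. If Rule 0 was chosen and succeeds, row 2 is then sampled $M$ times. Otherwise the stratum is left.
- **Second mixture.** All rows except row 1 have law $q$. If Rule 1 was chosen and succeeds, row 2 is then sampled $M$ times. Otherwise the stratum is left.

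This takes at most $n$ steps. All remaining steps visit $(K,1)$, and every row of stratum $K$ has law $q$. Each component satisfies (1), and each component of the first mixture satisfies the null.

Whenever row 2 is observed, its law is $q$. The record of one stratum therefore has the following laws under the two mixtures:

$$\tfrac12\big[Q\otimes q^{\otimes M}+(Q_0-Q)+Q_1\big],\qquad\tfrac12\big[Q\otimes q^{\otimes M}+(Q_1-Q)+Q_0\big].$$

In each expression the last two terms describe records without row 2. The two laws are equal. Since the records of different strata are independent, the whole trajectories have the same law.

Under the second mixture, let $K'$ count the strata in which row 2 is observed. Only these contribute to $\lambda_n$ or $\mathcal L_n$. As $n/K\to\infty$, equation (11) gives, uniformly in $K$,

$$\lambda_n=(\kappa+o(1))K'\ell(n/K),\qquad\mathcal L_n=(1+o(1))K'\ell(n/K).$$

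The variable $K'$ is binomial with $K-1$ trials. Its success probability is at least $(1-\varepsilon_m)/2$, which exceeds $0.45$ for large $n/K$. By Hoeffding's inequality, $K'\ge(K-1)/4\ge K/8$ except with probability $e^{-0.08(K-1)}\le e^{-K/25}$. □

### E.4 Proof of Corollary 3.3

For $G_n$, Theorem C.1 shows that (9) holds with probability at least $1-\alpha/s_n$ under every null process. This gives the upper bound.

By Theorem D.1, $G_n\ge(2-2\epsilon)K(r-1)\log\log n$ with probability tending to one under the $\mathbb P_J$ of Theorem 3.2, uniformly in $J$. The same then holds under $\mathbb P_0$. This gives the lower bound.

To transfer both bounds to $\chi^2_n$, we show that under the null, for small $\theta>0$,

$$|\chi_n^2-G_n|\le C\theta G_n+\Xi_\theta.\tag{12}$$

Here $\Xi_\theta$ is an almost surely finite function of the stacks, so its law depends neither on $n$ nor on how cells are visited.

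Let $q_{\min}=\min q_{ub}$. By the strong law, there is a finite $i_0$, determined by the stacks, such that $|\hat p_{uab}(i)/q_{ub}-1|\le\theta$ for all $u,a,b$ and $i\ge i_0$.

A stratum with $N_u\le ri_0/(\theta q_{\min})$ contributes at most $2cN_u$ to either statistic. In any other stratum, $|\hat q_{ub}/q_{ub}-1|\le2\theta$. There, a row with fewer than $i_0$ visits contributes $O(i_0/q_{\min})$ to either statistic. In the remaining rows, $x=\hat p_{uab}/\hat q_{ub}$ equals $1+O(\theta)$, and

$$2(x\log x-x+1)=(1+O(\theta))(x-1)^2 .$$

Multiplying by $N_{ua}\hat q_{ub}$ and summing proves (12). Let $n\to\infty$, and then $\theta,\epsilon\to0$. □

## F Blocking and Run Length

*Proof of Corollary 3.4.* We follow the blocking argument of Anonymous (2026). Take $H=\lfloor n/(2m)\rfloor\ge n/(4m)$ alternate blocks of length $m$. By Berbee's coupling (Berbee, 1979), they agree with independent copies except with probability at most $HC_0e^{-m/\tau}\le\beta/4$.

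The fraction of a block spent in a cell lies in $[0,1]$ and has mean $\pi_{ua}$. By Chernoff's bound, the sum of these fractions over the copies is below $H\pi_{ua}/2$ with probability at most $e^{-H\pi_{ua}/8}$. So with probability at least $1-\beta/2$, every cell with $\pi_{ua}\ge\pi_*$ has $N_{ua}\ge n\pi_{ua}/8$.

The other cells have total probability at most $\Lambda/18$. Since $d\le9$, omitting them reduces $\Lambda$ by at most half. Hence $\lambda_n\ge n\Lambda/16$ on this event. Apply part 3 of Theorem 3.1 with $\epsilon=1/2$ and failure probability $\beta/2$. □

## G Helpful Lemmas

**Lemma G.1.** *For laws on $[c]$,*

$$h^2\le\mathrm{KL},\qquad d\le2\,\mathrm{KL},\qquad h^2\le d\le\tfrac92h^2\le9,$$

$$|D(p,q)-D(p',q')|\le5h(p,p')+5h(q,q').$$

*Proof.* The first inequality follows from $\log x\le2(\sqrt x-1)$.

The second follows from $3(x-1)^2\le(2x+4)(x\log x-x+1)$, familiar from the proof of Pinsker's inequality. The difference of the two sides vanishes with its derivative at 1, and its second derivative is $4(\log x+1/x-1)\ge0$.

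The third follows from $\frac12(x+2y)\le(\sqrt x+\sqrt y)^2\le\frac32(x+2y)$ and $h^2\le2$.

For the last, $D(p,q)$ is the Euclidean norm of the vector $(\psi(\sqrt{p_b},\sqrt{q_b}))_b$, where

$$\psi(x,y)=\frac{\sqrt3\,(x^2-y^2)}{S},\qquad S=\sqrt{x^2+2y^2},\qquad\psi(0,0)=0 .$$

The partial derivatives are $\sqrt3\,x(x^2+5y^2)/S^3$ and $-2\sqrt3\,y(2x^2+y^2)/S^3$. Both are at most 5 in absolute value, and the triangle inequality gives the claim. □

**Lemma G.2.** *Let $\bar q_u=\sum_aN_{ua}p_{ua}/N_u$, and let*

$$\lambda_n^{\rm orc}=\sum_{u,a,b}N_{ua}\frac{(p_{uab}-\bar q_{ub})^2}{\bar q_{ub}}$$

*be the usual noncentrality parameter. If $p_{uab}\le(1+\theta)p_{ua'b}$ for all $u,a,a',b$, then*

$$\lambda_n^{\rm orc}/(1+\theta)\le\lambda_n\le(1+\theta)\lambda_n^{\rm orc}.$$

*The same holds stratum by stratum.*

*Proof.* For the upper bound take $q=\bar q_u$.

For the lower bound, drop the constraint $\sum_bq_b=1$. Each summand of $d(p_{ua},q)$ is convex in $q_b$ and vanishes at $p_{uab}$. So we may assume that $q_b$ lies between $\min_ap_{uab}$ and $\max_ap_{uab}$. Its denominator is then at most $(1+\theta)\bar q_{ub}$. Finally, $\sum_aN_{ua}(p_{uab}-q_b)^2$ is smallest at $q_b=\bar q_{ub}$. □
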